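# The Optimal Dimension of Data-Independent Line-Point Embeddings

Claude

*Autonomous unpublished manuscript*

***Abstract*—A standard way to find the data point nearest to a query line in $\mathbb R^d$ is to lift points and lines to a space of dimension $\Theta(d^2)$ and run a point query there. We determine how far this dimension can be reduced. We consider data-independent embeddings for which, on every dataset in the unit ball, the exact nearest neighbor in the lifted space is a $(1+\epsilon)$-approximate answer. For $0<\epsilon\le1$, the least dimension is $\Theta(\min\{d^2,d/\epsilon^2\})$ for lines, and $\Theta(\min\{d^2,kd/\epsilon^2\})$ for flats of dimension $1\le k<d$. The lower bound holds for arbitrary maps, with no assumption of linearity, continuity or measurability. It follows from a rigidity theorem: every such embedding in dimension $D$ yields a space of polynomials of dimension at most $D+2$ with the same approximation factor. We also show that for line segments no such embedding exists, in any dimension and for any approximation factor.**

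## I. Introduction

Sampling-based motion planners spend much of their time checking local paths for collisions. Pan & Manocha (2016) predict the outcome of such a check from the stored samples nearest to the path. To retrieve these samples, they map points and lines of $\mathbb R^d$ into a common Euclidean space, where a line query becomes a point query. Their embedding has $(d+2)^2$ coordinates, or about half as many once symmetry is used. They identify this dimension as a source of slowdown, and report that reducing it by random projection can cost accuracy.

Xie et al. (2026) recently proved that $d(d+3)/2$ coordinates are necessary if the squared distance after lifting must be an increasing affine function of the squared point-line distance. Nearest neighbor search needs much less than this. Only the order of the distances matters, and usually only up to a factor $1+\epsilon$. This leaves room for smaller embeddings, possibly unrelated to the quadratic lifting.

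**Main Results:** We study embeddings that are fixed in advance, work for every dataset in the unit ball, and are followed by an exact point query. For $0<\epsilon\le1$ we prove the following.

- For lines, $O(d/\epsilon^2)$ coordinates suffice. After a query-dependent constant is subtracted, the error is relative, and the guarantee holds for all points and lines at once.
- No embedding, however irregular, can use fewer than a constant times $\min\{d^2,d/\epsilon^2\}$ coordinates. Thus the quadratic lifting is asymptotically optimal precisely when $\epsilon=O(d^{-1/2})$.
- For $k$-dimensional flats, $1\le k<d$, both statements hold with $kd/\epsilon^2$ in place of $d/\epsilon^2$.
- For segments, which are the actual local paths of a planner, no finite dimension suffices.

The main contribution is the lower bound. The incidences between points and lines force an arbitrary embedding to have polynomial limits at small scales, and these limits can be analyzed by linear algebra. All our bounds concern dimension. We make no claim about query time.

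Section II reviews earlier work, and Section III defines the model. Section IV gives the construction. Sections V and VI prove the rigidity theorem and the lower bounds, and Section VII treats segments.

## II. Related Work and Background

We first discuss embeddings for line and subspace queries, then the origins of our techniques, and finally the published facts that we use.

### A. Line and Subspace Queries

Quadratic liftings were used for hyperplane queries by Jain et al. (2010), for subspaces by Basri et al. (2011), and for affine lines by Pan & Manocha (2016). The closest lower bound is Theorem 3.1 of Xie et al. (2026), described above. Its proof uses the fact that the exact squared distance functions span all quadratic polynomials. That argument is unavailable once error or monotone distortion is allowed. For $\epsilon=0$, we recover their bound up to one coordinate from order preservation alone.

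Random projections give guarantees of other kinds. They preserve distances for a given finite dataset, in a dimension that grows with its size (Magen 2007). They also approximate inner products of lifted subspaces uniformly, with additive error (Delogne & Jacques 2026). Additive error does not preserve the order of points close to the query. Andoni et al. (2009) and Mulzer et al. (2015) give data structures for line and flat queries that do not reduce to a single point query, and our lower bound does not apply to them.

### B. Low-Rank Recovery and Functional Equations

Our construction uses standard tools of low-rank recovery: the width estimate for the trace norm (Carl & Defant 1997), and the passage to dual certificates (Candès & Tao 2005, Candès & Li 2014). A qualitative relative is the theorem of Chen et al. (2013) that $O(kd)$ observables determine every quantum state of rank $k$.

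The rigidity proof follows a theme from the theory of functional equations, in which weak regularity improves first to continuity and then to smoothness (Járai 2005). For the second step we use the well-known smoothing property of Radon transforms. Appendix C uses a Gaussian form of the mean value theorem of Ásgeirsson (1937).

### C. Standard Facts

A property is *generic* if it holds outside a meagre set.

**(B1)** Every real function on a Baire metric space has a continuous restriction to some dense subset (Blumberg 1922, Bradford & Goffman 1960). The same holds for maps into $\mathbb R^N$, since they factor through a continuous surjection $\mathbb R\to\mathbb R^N$.

**(B2)** A meagre subset of a product of two second-countable spaces has a meagre section over a generic point. This is the Kuratowski–Ulam theorem (Oxtoby 1980). We combine it with the fact that preimages of meagre sets under continuous open maps are meagre.

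**(B3)** If $T\subset\mathbb R^n$ is bounded and $G,G_1,\dots,G_M$ are independent standard Gaussian vectors, then
$$\mathbb E\operatorname{diam}\big(T\cap\{G_1,\dots,G_M\}^\perp\big)\le CM^{-1/2}\,\mathbb E\sup_{x\in T}\langle G,x\rangle$$
for an absolute constant $C$ (Vershynin 2018, Theorem 9.4.2).

**(B4)** For $s\ge0$, let $\mathcal H^s$ be the class of continuous maps that lie locally in the Sobolev space $H^s$. A smooth function of a map in $\mathcal H^s$ is in $\mathcal H^s$ (Tao 2006, Lemma A.9).

## III. Overview

### A. Notations and Symbols

Throughout, $d\ge2$ and $1\le k\le d-1$. A *$k$-flat* is a translate of a $k$-dimensional subspace of $\mathbb R^d$, called its *direction*. We write $\mathbb B$ for the closed unit ball, $\mathbb B^\circ$ for its interior, and $\Pi_U$ for the orthogonal projector onto a subspace $U$.

The space $\mathcal S$ of symmetric $d\times d$ matrices has inner product $\operatorname{tr}(XY)$, Frobenius norm $\|\cdot\|_2$ and trace norm $\|\cdot\|_1$. For a symmetric matrix $X$, put $\partial_X=\sum_{i,j}X_{ij}\partial_i\partial_j$.

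### B. Line-Point Embeddings

**Definition** Let $c\ge1$. A *$c$-embedding of dimension $D$* consists of arbitrary maps $\phi$, from $\mathbb B$ to $\mathbb R^D$, and $\psi$, from the $k$-flats meeting $\mathbb B$ to $\mathbb R^D$, such that
$$c\operatorname{dist}(x,F)<\operatorname{dist}(x',F)\ \Longrightarrow\ |\phi(x)-\psi(F)|<|\phi(x')-\psi(F)|.\tag{1}$$
Let $D_k(d,c)$ be the least dimension of a $c$-embedding.

Condition (1) implies that, for every finite dataset in $\mathbb B$, every nearest neighbor of $\psi(F)$ is a $c$-approximate nearest neighbor of $F$. Datasets of two points show that it is also necessary.

**Theorem 1:** For every $\epsilon>0$,
$$D_k(d,1+\epsilon)=\Theta\big(\min\{d^2,\ kd\,(1+\epsilon^{-2})\}\big),$$
with absolute implied constants. Moreover, $D_k(d,1)\ge d(d+3)/2-1$.

## IV. A Compact Line-Point Embedding

We keep only a few random quadratic forms. For each query, we find a combination of them that vanishes exactly on the query flat.

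**Theorem 2:** Let $0<\epsilon\le1$. There are maps $\phi,\psi$ into dimension $O(kd/\epsilon^2)$, and numbers $C_F$, such that for all $x\in\mathbb B$ and all $k$-flats $F$,
$$\big(1-\tfrac\epsilon2\big)\operatorname{dist}^2(x,F)\le|\phi(x)-\psi(F)|^2-C_F\le\big(1+\tfrac\epsilon2\big)\operatorname{dist}^2(x,F).$$

*Proof:* Put $\eta=\epsilon/2$. Let $G_1,\dots,G_M$ be independent standard Gaussian elements of $\mathcal S$, and let $\mathcal M=\operatorname{span}(I,G_1,\dots,G_M)$. The expected operator norm of $G_i$ is $O(\sqrt d)$. Apply (B3) to the unit ball of the trace norm. For a suitable $M=O(kd/\epsilon^2)$, with probability at least $0.99$,
$$\|X\|_2\le\frac{\eta}{4\sqrt k}\|X\|_1\quad\text{for all }X\perp\mathcal M.$$
Fix such an $\mathcal M$.

Let $F=a+U$, let $P=I-\Pi_U$, and let $X\perp\mathcal M$. The matrix $X-PXP$ has rank at most $2k$ and Frobenius norm at most $\|X\|_2$. Its trace norm is therefore at most $\|X\|_1/2$, so $\|X\|_1\le2\|PXP\|_1$. Since $\operatorname{tr}X=0$,
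$$|\operatorname{tr}(PX)|=|\operatorname{tr}(\Pi_UX)|\le\sqrt k\,\|X\|_2\le\eta\|PXP\|_1.$$

Consider the compact convex set
$$\mathcal C=\{Q:(1-\eta)P\preceq Q\preceq(1+\eta)P\}.$$
The minimum of $\operatorname{tr}(QX)$ over $\mathcal C$ is $\operatorname{tr}(PX)-\eta\|PXP\|_1\le0$. Hence no $X\perp\mathcal M$ strictly separates $\mathcal C$ from $\mathcal M$. So $\mathcal C$ contains a matrix $Q=\theta_0I+\sum_i\theta_iG_i$.

Define
$$\phi_0(x)=(x,\ |x|^2,\ x^TG_1x,\dots,x^TG_Mx),\qquad\theta=(-2Qa,\ \theta_0,\dots,\theta_M).$$
As in Pan & Manocha (2016), one more coordinate equalizes the norms. With $R=\max_{\mathbb B}|\phi_0|$, put
$$\phi(x)=\Big(\phi_0(x),\sqrt{R^2-|\phi_0(x)|^2}\Big),\qquad\psi(F)=(-\theta/2,\ 0).$$
Then $|\phi(x)-\psi(F)|^2$ differs from $(x-a)^TQ(x-a)$ by a number independent of $x$. ■

Since $(1+\epsilon/2)/(1-\epsilon/2)\le(1+\epsilon)^2$, these maps form a $(1+\epsilon)$-embedding. Taking $\mathcal M=\mathcal S$ and $Q=P$ instead gives a $1$-embedding of dimension $d(d+3)/2+1$. For $\epsilon>1$ we may use the embedding for $\epsilon=1$. This proves the upper bound in Theorem 1.

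**Remark** The data map is essentially a random projection of the quadratic lifting, but the query map is not. It is the solution of a semidefinite feasibility problem, and this is what makes the error relative.

## V. Rigidity of Line-Point Embeddings

Call a polynomial $p$ on $\mathbb R^d$ *$c$-round about $U$* if it is invariant under translation by $U$, is homogeneous of some even degree $m\ge2$, and satisfies
$$\operatorname{dist}^m(h,U)\le p(h)\le c^m\operatorname{dist}^m(h,U)\quad\text{for all }h.$$

**Theorem 3:** Suppose that a $c$-embedding of dimension $D$ exists. Then there is a translation-invariant linear space $W$ of polynomials on $\mathbb R^d$, with $\dim W\le D+2$, that contains a $c$-round polynomial about every $k$-dimensional subspace.

The rest of this section proves Theorem 3.

### A. Reduction to a Continuous Kernel

For a flat $F$ meeting $\mathbb B^\circ$, define
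$$K(x,F)=|\phi(x)-\psi(F)|^2-\inf_{x'\in\mathbb B\setminus F}|\phi(x')-\psi(F)|^2.\tag{2}$$
Then $K(x,F)=\langle f(x),g(F)\rangle$, where $f=(\phi,|\phi|^2,1)$ and $g$ take values in $\mathbb R^N$, with $N=D+2$. By (1), the function $K(\cdot,F)$ is positive on $\mathbb B\setminus F$, and it tends to $0$ there as $\operatorname{dist}(x,F)\to0$.

By (B1), there are dense sets $\Omega$ of points of $\mathbb B^\circ$ and $\Lambda$ of flats meeting $\mathbb B^\circ$ on which $f$ and $g$ have continuous restrictions. These restrictions extend continuously to the sets $\mathcal X\supset\Omega$ and $\mathcal F\supset\Lambda$ where their oscillation is zero. Both are dense $G_\delta$ sets.

From now on, $f$ and $g$ denote the extensions, and $K=\langle f,g\rangle$ on $\mathcal X\times\mathcal F$. This continuous kernel has three properties.

- **(K1)** $K\ge0$, and $K(x,F)\le K(x',F)$ whenever $c\operatorname{dist}(x,F)<\operatorname{dist}(x',F)$.
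- **(K2)** $K$ is positive on a dense set.
- **(K3)** $K(x,F)=0$ whenever $x\in F$.

The first two hold because the non-incident pairs of $\Omega\times\Lambda$ are dense. For the third, take $F_j\to F$ in $\Lambda$. Choose $x_j\in\Omega\setminus F_j$ tending to $x$, and so close to $F_j$ that $K(x_j,F_j)<1/j$.

### B. Local Polynomial Expansion

Put $n=d-k$. After a rotation, write points as $x=(t,y)\in\mathbb R^k\times\mathbb R^n$. The flats
$$F(a,b)=\{(t,at+b):t\in\mathbb R^k\},\qquad a\in\mathbb R^{n\times k},\ b\in\mathbb R^n,$$
form a *chart*. A *window* $(A,B)$ consists of an open set $A\subset\mathbb B^\circ$ and an open set $B$ of flats in a chart, all meeting $\mathbb B^\circ$, such that some point of $A$ lies on some flat of $B$. A *subwindow* is a window obtained by shrinking $A$ and $B$.

The points of $A$ that lie on a flat of $B$ form an open set, and so do the flats of $B$ that meet $A$. The rank of a continuous matrix function is locally constant where it is largest. Hence we can make the rank of any continuous matrix function on $A$ or $B$ constant by passing to a subwindow.

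A *bundle* of a given smoothness class is a family of subspaces of $\mathbb R^N$ of constant dimension whose projector is in that class. It *contains* a map $u$ if $u(x)$ lies in the subspace at $x$ wherever $u$ is defined.

**Lemma 1:** Let $(A,B)$ be a window. Let $u:\mathcal X\cap A\to\mathbb R^N$ and $v:\mathcal F\cap B\to\mathbb R^N$ be continuous, with $u(x)\perp v(F)$ whenever $x\in F$. For every integer $r\ge0$, some subwindow carries $C^r$ bundles $V$ containing $u$ and $Z$ containing $v$, such that $V(x)\perp Z(F)$ at all its incident pairs.

**Lemma 2:** Every window has a subwindow and an integer $1\le m\le N$ with the following property. For each incident pair $(x_0,F_0)\in\mathcal X\times\mathcal F$ of the subwindow, there is a nonzero homogeneous polynomial $p$ of degree $m$ on $\mathbb R^n$ such that
$$K(x,F)=p(z)+o(|z|^m),\qquad z=y-at-b,$$
as $(x,F)\to(x_0,F_0)$ in $\mathcal X\times\mathcal F$. Here $x=(t,y)$ and $F=F(a,b)$.

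Lemma 1 is proved in Appendix A, and Lemma 2 is deduced from it in Appendix B.

### C. Combining the Directions

*Proof of Theorem 3:* Let $U_1,\dots,U_L$ be an $\eta$-net of the $k$-dimensional subspaces. Apply Lemma 2 successively, in a chart for each $U_j$, to obtain windows $(A_j,B_j)$ with $A_1\supset\dots\supset A_L$. We arrange that all directions in $B_j$ are within $\eta$ of $U_j$, and that every point of $A_j$ lies on a flat of $B_j$.

By (B2), a generic $x_0\in A_L$ belongs to $\mathcal X$ and lies on a flat $F_j\in\mathcal F\cap B_j$ for every $j$. Fix such a point. In the $j$th chart write $F_j=F(a_j,b_j)$. Let $p$ be the polynomial of Lemma 2 at $(x_0,F_j)$, let $m_j$ be its degree, and put $p_j(h)=p(h_y-a_jh_t)$.

For $h\in\mathbb R^d$ and small $\delta>0$, choose $x_\delta(h)\in\mathcal X$ within $\delta^2$ of $x_0+\delta h$. For $e\in\mathbb R^d$, choose $F_{j,\delta}(e)\in\mathcal F$ with coordinates within $\delta^2$ of those of $F_j+\delta e$. Lemma 2 gives
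$$\lim_{\delta\to0}\big\langle f(x_\delta(h)),\ \delta^{-m_j}g(F_{j,\delta}(e))\big\rangle=p_j(h-e).\tag{3}$$
View both sides as matrices with rows $h$ and columns $(j,e)$. Every minor of order $N+1$ vanishes before the limit, and hence after it. So all translates of $p_1,\dots,p_L$ span a space $W_\eta$ of dimension at most $N$.

Let $U_j'$ be the direction of $F_j$. By (K1) and (3), we have $p_j\ge0$, and $p_j(h)\le p_j(h')$ whenever $c\operatorname{dist}(h,U_j')<\operatorname{dist}(h',U_j')$. By homogeneity, the maximum of $p_j$ on the unit sphere of $U_j'^{\perp}$ is at most $c^{m_j}$ times its minimum. Since $p_j\ne0$, the minimum is positive. Thus $m_j$ is even, and a multiple of $p_j$ is $c$-round about $U_j'$.

All the spaces $W_\eta$ consist of polynomials of degree at most $N$. Along some sequence $\eta\to0$, they converge in a Grassmannian to a translation-invariant space $W$. The pairs $(p,U)$ with $p$ of degree at most $N$ and $c$-round about $U$ form a compact set. Hence $W$ contains a $c$-round polynomial about every $U$. ■

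## VI. Lower Bounds on the Dimension

The degrees in Theorem 3 may be large, so we need an estimate that does not depend on the degree. It is proved in Appendix C.

**Lemma 3:** Let $p$ be a homogeneous polynomial of even degree $m\ge2$ on $\mathbb R^n$ with $|z|^m\le p(z)\le(1+\epsilon)^m|z|^m$. Let $X\ne0$ be symmetric with $\partial_Xp=0$. Then $X$ has eigenvalues of both signs, and $|\operatorname{tr}X|\le C_0\epsilon\|X\|_1$ for an absolute constant $C_0$.

We combine it with an averaging argument of the kind used for Gelfand widths.

**Lemma 4:** Let $k\le d/2$ and $0<\eta\le1/8$. Let $\mathcal N\subset\mathcal S$ be a subspace of codimension $M$. If $|\operatorname{tr}(\Pi_UX)|\le\eta\|X\|_1$ for all $X\in\mathcal N$ and all $k$-dimensional $U$, then
$$M\ge\min\{d^2/4,\ kd/(64\eta^2)\}.$$

*Proof:* Assume $M\le d^2/4$. Let $Y=\Pi_U-\Pi_{U'}$ for a uniformly random pair of orthogonal $k$-dimensional subspaces. Then $\|Y\|_2^2=\|Y\|_1=2k$.

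The orthogonal group acts irreducibly on the traceless symmetric matrices, so the covariance of $Y$ is a multiple of the identity on that space. The space has dimension at least $d^2/2$. Hence the component $Y'$ of $Y$ in $\mathcal N^\perp$ satisfies $\mathbb E\|Y'\|_2^2\le4kM/d^2$.

Fix $Y$ with $\|Y'\|_2^2\le4kM/d^2\le k$, and put $X=Y-Y'\in\mathcal N$. Using $\|Y'\|_1\le\sqrt d\,\|Y'\|_2$, we get
$$k\le2k-\|Y'\|_2^2=\operatorname{tr}(XY)\le2\eta\|X\|_1\le4\eta k+4\eta\sqrt{kM/d}.$$
Since $4\eta\le1/2$, this gives $M\ge kd/(64\eta^2)$. ■

*Proof of the lower bounds in Theorem 1:* Take $W$ from Theorem 3, and put
$$\mathcal N_0=\{X\in\mathcal S:(\partial_Xw)(0)=0\text{ for all }w\in W\}.$$
This subspace has codimension at most $D+2$. By translation invariance, $\partial_Xw$ vanishes identically for $X\in\mathcal N_0$ and $w\in W$. If $p\in W$ is round about $U$ and $P=I-\Pi_U$, then $\partial_{PXP}\,p=\partial_Xp=0$. So Lemma 3 applies on $U^\perp$ to every nonzero compression $PXP$.

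*Case 1: $k\le d/2$ and $C_0\epsilon\le1/8$.* Every traceless $X\in\mathcal N_0$ satisfies
$$|\operatorname{tr}(\Pi_UX)|=|\operatorname{tr}(PXP)|\le C_0\epsilon\|X\|_1.$$
Lemma 4 gives $D+3\ge\min\{d^2/4,\ kd/(64C_0^2\epsilon^2)\}$.

*Case 2: $k\le d/2$ and $C_0\epsilon>1/8$.* Consider the pairs $(w,F)$ with $w\in W$, $F=a+U$, and $w(a+\cdot)$ round about $U$. They form a semialgebraic set. It projects onto the space of all $k$-flats, which has dimension $(k+1)(d-k)$. It projects injectively to $W$, because $F$ is the zero set of $w$. Thus $D+2\ge(k+1)(d-k)\ge kd/2$.

*Case 3: $k>d/2$.* Suppose $0\ne X\in\mathcal N_0$. After a change of sign, $X$ has a positive eigenvalue and at least $d/2$ nonnegative ones. Let $U^\perp$ be spanned by $d-k$ of the corresponding eigenvectors, including a positive one. Then $PXP$ is nonzero and semidefinite, contrary to Lemma 3. Thus $\mathcal N_0=0$ and $D+2\ge d(d+1)/2$.

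Since $D\ge1$, the three cases prove the asymptotic bound.

Finally, let $c=1$. For each $U$, the space $W$ contains an even power of $\operatorname{dist}(\cdot,U)$. Being finite-dimensional and translation-invariant, $W$ is closed under differentiation. The identity $\Delta\operatorname{dist}^m=m(m+n-2)\operatorname{dist}^{m-2}$ then shows that $W$ contains every $\operatorname{dist}^2(\cdot,U)$. These functions span the quadratic forms, so $W$ contains all polynomials of degree at most two. Hence $D+2\ge(d+1)(d+2)/2$. ■

## VII. Segment Queries

Pan & Manocha (2016) query the whole line through a local path and then discard the answers that project outside the path. One might hope to embed the segment itself. In our model this is impossible.

**Theorem 4:** Let $d\ge2$. For no finite $c\ge1$ and $D$ are there maps into $\mathbb R^D$ that satisfy (1) for all $x,x'\in\mathbb B$ and all segments $F\subset\mathbb B$.

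*Proof:* Suppose such maps exist, and define $K$ by (2). As before, $K(\cdot,F)$ is positive off $F$ and tends to zero as one approaches $F$ from outside.

Take $0<t_1<\dots<t_L\le1/(4c)$ with $L=D+4$. Let $F_j$ be the segment from $0$ to $t_je_1$, and put $x_i=t_ie_1+\delta e_2$. The matrix $(K(x_i,F_j))$ has rank at most $D+2$.

Let $\delta\to0$. The entries with $i\le j$ tend to zero. By (1), an entry with $i>j$ stays between $K(x',F_j)>0$ and $K(e_2,F_j)$, where $x'\notin F_j$ is a fixed point close enough to $F_j$. Along a subsequence, the matrices converge to a strictly lower triangular matrix with positive entries below the diagonal. Its rank is $L-1=D+3$, a contradiction. ■

## VIII. Conclusion and Future Work

We have determined, up to constant factors, the dimension of data-independent reductions from approximate flat queries to exact point queries. For lines and fixed accuracy, it is linear in $d$.

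Two questions remain. First, the lower bounds use points arbitrarily close to the query, and it would be interesting to have versions for inputs of bounded precision. Second, our query map solves a semidefinite program, and a planner would need a faster one. As with the quadratic lifting, the constant $C_F$ also means that an approximate point query in the lifted space does not pass its approximation factor on to the line query.

## Appendix A: Proof of Lemma 1

*Step 1: a continuous bundle.* Call a flat $F$ *regular* if $\mathcal X\cap F$ is dense in $\mathbb B^\circ\cap F$. The map $(a,b,t)\mapsto(t,at+b)$ is open, so a generic flat is regular by (B2). For any fixed $(t_0,y_0)$, the map $(a,t)\mapsto(t,y_0+a(t-t_0))$ is open on $t\ne t_0$. Hence, through *every* point, a generic flat is regular.

Call a family of subspaces $E(\cdot)$ lower semicontinuous if, whenever $s_j\to s$, each vector of $E(s)$ is a limit of vectors of $E(s_j)$. The set where such a family has its largest dimension is relatively open, and the family is continuous there.

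For regular $F\in B$ meeting $A$, put
$$E(F)=\operatorname{span}\{u(x):x\in\mathcal X\cap A\cap F\}.$$
If regular flats $F_j$ tend to $F$, each point of $\mathcal X\cap A\cap F$ is a limit of points of $\mathcal X\cap A\cap F_j$. So $E$ is lower semicontinuous. Hence there is a nonempty open set $B_1\subset B$ of flats meeting $A$, such that $E$ is continuous on the regular flats of $B_1$.

For $x\in A$ lying on a flat of $B_1$, let $Y(x)$ be the sum of the spaces $E(F)^\perp$ over the regular $F\in B_1$ through $x$. If $x_j\to x$, each such $F$ is a limit of regular flats through $x_j$. So $Y$ is lower semicontinuous, and $V=Y^\perp$ is a continuous bundle on a nonempty open set $A_1$ of these points.

The space $V(x)$ is the intersection of the spaces $E(F)$ just used, so $V$ contains $u$. For regular $F\in\mathcal F\cap B_1$ and $x\in F\cap A_1$, we have $v(F)\perp E(F)\supset V(x)$. Regular flats are dense in $\mathcal F$. By continuity, $v(F)\perp V(x)$ for all $F\in\mathcal F\cap B_1$ and $x\in F\cap A_1$.

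*Step 2: averaging gains half a derivative.* Define
$$Th(a,b)=\int h(t,at+b)\,dt,\qquad T^*h(t,y)=\int h(a,y-at)\,da.$$
We check that both send compactly supported functions in $\mathcal H^s$ to $\mathcal H^{s+1/2}$. Continuity is clear.

Take Fourier transforms in $y$ and $b$, with dual variable $\xi$. For fixed $\xi$, the two operators have kernels $e^{\pm i\xi\cdot at}$ and are adjoint to each other. Restrict $a$ and $t$ to fixed balls. Since $\xi\cdot at=(a^T\xi)\cdot t$, Plancherel's theorem in the variable $a^T\xi\in\mathbb R^k$ bounds their $L^2$ norms by $O((1+|\xi|)^{-k/2})$.

Each derivative in the output variable contributes a factor $O(|\xi|)$. Since $k\ge1$, the norms from $L^2$ to $H^\sigma$ are $O((1+|\xi|)^{\sigma-1/2})$ for integers $\sigma\ge0$. By interpolation, the same holds for all real $\sigma\ge0$.

Let $w$ be $Th$ or $T^*h$, multiplied by a smooth cutoff in $a$ or $t$. The cases $\sigma=0$ and $\sigma=s+1/2$ give
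$$\|w\|_{H^{s+1/2}}^2\lesssim\int\Big((1+|\xi|)^{2s+1}\|\hat w(\cdot,\xi)\|_{L^2}^2+\|\hat w(\cdot,\xi)\|_{H^{s+1/2}}^2\Big)d\xi\lesssim\|h\|_{H^s}^2.$$

*Step 3: iteration.* Suppose a window carries an $\mathcal H^s$ bundle $V$ that contains $u$ and is orthogonal to $v$ at incident pairs. Step 1 provides this for $s=0$. Choose a smooth $\chi\ge0$, compactly supported in the point set of the window and positive at the point of some incident pair.

The matrix function $H=T(\chi\Pi_V)$ is positive semidefinite and lies in $\mathcal H^{s+1/2}$. Since its integrand is continuous,
$$\ker H(F)=\bigcap_{x\in F,\ \chi(x)>0}V(x)^\perp.$$
Pass to a subwindow on which $\chi>0$ and $H$ has constant rank. The projector onto $Z=\ker H$ is locally a smooth function of $H$, given by a contour integral around the eigenvalue $0$. By (B4), $Z$ is an $\mathcal H^{s+1/2}$ bundle. It contains $v$, and at incident pairs it is orthogonal to $V$, hence to $u$.

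Now exchange points and flats, and use $T^*$. On a further subwindow we obtain an $\mathcal H^{s+1}$ bundle that contains $u$ and is orthogonal to $Z$ at incident pairs. After finitely many rounds, both bundles are $C^r$ by Sobolev embedding. ■

## Appendix B: Proof of Lemma 2

*Step 1: minimal bundles.* Let $\delta_r$ be the least value of $\dim V+\dim Z$ over all subwindows and all $C^r$ bundles $V$ containing $f$ and $Z$ containing $g$. The sequence $\delta_r$ is nondecreasing and at most $2N$, so it is constant from some $r_0$ on.

Fix a minimizing subwindow and bundles $V,Z$ of class $C^{r_0+N+1}$. On any further subwindow, $C^{r_0}$ bundles $V'\subset V$ and $Z'\subset Z$ that contain $f$ and $g$ must equal $V$ and $Z$. For a multi-index $\alpha$, let $\Gamma_\alpha$ be the symmetric matrix $\partial_y^\alpha\Pi_V$.

*Step 2: the order of vanishing is finite.* We claim that $\Gamma_\alpha(x)\Pi_Z(F)\ne0$ for some $|\alpha|\le N$ and some incident pair. Suppose not, and let $E_j(x)$ be the sum of the ranges of the $\Gamma_\alpha(x)$ with $|\alpha|\le j$. Pass to a subwindow on which $E_0\subset\dots\subset E_N$ have constant dimensions.

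By (K2), $E_0=V$ is nonzero. Hence $E_j=E_{j+1}$ for some $j<N$. The bundle $E_j$ is then spanned by sections whose $y$-derivatives lie in $E_j$, so it is locally independent of $y$. Near an incident pair we get
$$V(t,y)\subset E_j(t,y)=E_j(t,at+b)\perp Z(F(a,b)).$$
Thus $K$ vanishes on a nonempty open subset of $\mathcal X\times\mathcal F$, contrary to (K2).

Choose $\alpha$ of least order $m=|\alpha|$ for which the claim holds. Shrink the window so that $\Gamma_\alpha\Pi_Z\ne0$ throughout. At all incident pairs,
$$\Gamma_\beta\Pi_Z=0\quad\text{for }|\beta|<m.\tag{4}$$

*Step 3: the leading term does not vanish on $f$ and $g$.* Suppose that $\Gamma_\alpha(x)f(x)\perp g(F)$ at all incident pairs of the window in $\mathcal X\times\mathcal F$. By Lemma 1, some subwindow carries $C^{r_0}$ bundles $V_*$ containing $\Gamma_\alpha f$ and $Z_*$ containing $g$, which are orthogonal at incident pairs. Put
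$$V'=\{w\in V:\Gamma_\alpha w\in V_*\},\qquad Z'=Z\cap Z_*.$$
These are kernels of $C^{r_0}$ matrix functions, so they are $C^{r_0}$ bundles on a further subwindow. They contain $f$ and $g$, so $V'=V$ and $Z'=Z$ by Step 1. Therefore $\Pi_V\Gamma_\alpha\Pi_Z=0$ at incident pairs.

On the other hand, apply the Leibniz rule to $\Pi_V=\Pi_V^2$ and use (4). This gives $\Pi_V\Gamma_\alpha\Pi_Z=\Gamma_\alpha\Pi_Z\ne0$ at incident pairs, a contradiction.

So $f(x)^T\Gamma_\alpha(x)g(F)\ne0$ at some incident pair in $\mathcal X\times\mathcal F$. By (K3), this forces $m\ge1$. By continuity, we may shrink the window so that this quantity is nonzero wherever it is defined.

*Step 4: expansion.* Write $K(x,F)=f(x)^T\Pi_V(x)\Pi_Z(F)g(F)$, and expand $\Pi_V(t,y)$ in $y$ about $at+b$. By (4),
$$K(x,F)=\sum_{|\beta|=m}\frac{z^\beta}{\beta!}\,f(x)^T\Gamma_\beta(t,at+b)\,g(F)+O(|z|^{m+1})$$
near $(x_0,F_0)$. The coefficients converge as $(x,F)\to(x_0,F_0)$, and the limiting coefficient of $z^\alpha$ is nonzero. ■

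## Appendix C: Proof of Lemma 3

Put $q=m/2$ and $c=1+\epsilon$. For $\Sigma\succeq0$, let $G_\Sigma$ be a centered Gaussian vector with covariance $\Sigma$, and define
$$\nu(\Sigma)=\big\||G_\Sigma|^2\big\|_{L^q}=\Big\|\sum_i\lambda_i\gamma_i^2\Big\|_{L^q}.$$
Here the $\lambda_i$ are the eigenvalues of $\Sigma$, and the $\gamma_i$ are independent standard normal variables.

With $R=\sum_i\lambda_i\gamma_i^2$, Gaussian integration by parts gives
$$\mathbb ER^q\le\big(\operatorname{tr}\Sigma+2(q-1)\lambda_{\max}(\Sigma)\big)\,\mathbb ER^{q-1}.$$
Together with Jensen's inequality, this yields
$$\operatorname{tr}\Sigma\le\nu(\Sigma)\le\operatorname{tr}\Sigma+2q\lambda_{\max}(\Sigma).\tag{5}$$

Split $X=X_+-X_-$ into its positive and negative parts. We have $\mathbb Ep(G_\Sigma)=(e^{\partial_\Sigma/2}p)(0)$ and $e^{\partial_X/2}p=p$. So $p$ has the same mean under the covariances $\Sigma+X_+$ and $\Sigma+X_-$. The bounds on $p$ now give
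$$c^{-2}\nu(\Sigma+X_-)\le\nu(\Sigma+X_+)\le c^2\nu(\Sigma+X_-)\quad\text{for all }\Sigma\succeq0.\tag{6}$$

Taking $\Sigma=0$ shows that $X_+$ and $X_-$ are both nonzero. If $q=1$, then $\nu$ is the trace, and the trace bound follows as well. Since $|\operatorname{tr}X|\le\|X\|_1$ always holds, it remains to treat $q\ge2$ with $\epsilon$ below a small absolute constant.

Let $u$ be a unit eigenvector of $X$ for its largest eigenvalue $\lambda>0$, and let $u'$ be one for an eigenvalue $-\lambda'<0$. Define
$$h_\pm(\alpha,\beta)=\|\alpha\gamma_1^2+\beta\gamma_2^2+R_\pm\|_{L^q},$$
where $R_\pm$ is the contribution of the remaining eigenvectors to $|G_{X_\pm}|^2$. Both functions are convex and symmetric in $(\alpha,\beta)$. For $\kappa>0$, apply (6) with $\Sigma=\kappa uu^T$ and with $\Sigma=\kappa u'u'^T$:
$$h_+(\kappa+\lambda,0)\le c^2h_-(\kappa,\lambda')\le c^2h_-(0,\kappa+\lambda')\le c^4h_+(\kappa,\lambda).\tag{7}$$
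The middle inequality follows from convexity and symmetry.

Put $\nu=\nu(X_+)$, $\mu=\|\gamma_1^2\|_{L^q}=((2q-1)!!)^{1/q}$ and $\kappa=20\nu/\mu$. Then $\lambda\mu\le\nu$ and $\|R_+\|_{L^q}\le\nu$, and
$$20\nu\le h_+(\kappa,\lambda)\le21\nu.$$
Since $q!/(2q-1)!!\le(2/3)^{q-1}$ and $q\ge2$,
$$\big\|(\gamma_1^2+\gamma_2^2)/2\big\|_{L^q}=(q!)^{1/q}\le\sqrt{2/3}\,\mu.$$
For $\sigma=(\kappa+\lambda)/2$, it follows that $h_+(\sigma,\sigma)\le(21\sqrt{2/3}+1)\nu\le19\nu$. Convexity along the line $\alpha+\beta=\kappa+\lambda$ gives
$$\frac{h_+(\kappa+\lambda,0)-h_+(\kappa,\lambda)}{\lambda}\ge\frac{h_+(\kappa,\lambda)-h_+(\sigma,\sigma)}{\kappa-\sigma}\ge\frac{\nu}{\kappa/2}=\frac\mu{10}.$$

Comparing with (7), we obtain $\lambda\mu\le210(c^4-1)\nu$. Since $\mu\ge(q!)^{1/q}\ge q/e$, this means $q\lambda=O(\epsilon)\nu$. By (5), $\nu\le(1+O(\epsilon))\operatorname{tr}X_+$. Hence
$$\operatorname{tr}X_-\le\nu(X_-)\le c^2\nu\le(1+O(\epsilon))\operatorname{tr}X_+.$$
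The same argument applies to $-X$. Together, the two inequalities give $|\operatorname{tr}X|=O(\epsilon)\|X\|_1$. ■
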